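# Streaming Coresets for M-Estimators under Deletions: The Loss Sets the Power of the Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the memory needed to compute a $(k,\epsilon)$-coreset for clustering with an $M$-estimator when the stream both inserts and deletes points. The points come from an arbitrary metric space, known in advance, whose size and spread are at most $N$. Multiplicities may exceed one during the stream, but the final input is a set. Running time is not restricted.

Let $\psi$ be a nondecreasing loss such that $\psi(t)/t^z$ is nonincreasing and has a finite positive limit at $0$. For $1\le z\le2$ we prove that
$$k\,\epsilon^{-2}\log^{z+2}N$$
bits are necessary and sufficient, up to powers of $\log(k\epsilon^{-1}\log N)$. The same holds for $z>2$ when $\epsilon$ is constant. The lower bound assumes that $k\ge3$, that $\epsilon\le1/150$, and that $k/\epsilon$ is at most a small power of $N$. Thus $k$-means and the Huber, Cauchy and Tukey estimators require the fourth power of $\log N$, while the third suffices for $k$-median. For $z\ge2$ and $k\ge42$, the corresponding tight bound for finding centers within a large enough constant factor of optimal is $k\log^{z+1}N$. The upper bounds are linear sketches. The lower bounds hold for all randomized algorithms, on streams of at most $N$ updates.

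**Keywords and phrases** Streaming, Clustering, Coresets, Deletions, Lower bounds

## 1 Introduction

A coreset is a small weighted set that can replace a data set in every evaluation of a clustering cost. Braverman, Feldman, Lang and Rus [2] studied coresets for $M$-estimators on insertion-only streams. They treat all estimators together as $k$-median in a $\rho$-metric space, where the triangle inequality holds up to a factor $\rho$. Their bound is $O(\epsilon^{-2}k\log k\log n)$ stored points for a stream of length $n$. It has no overhead over the offline construction, and the loss affects only the constant.

We ask what remains of this when points can be deleted. Small space is still possible in every known finite metric space of polynomial spread. However, an overhead is unavoidable, and *the loss moves from the constant into the exponent*. If the loss grows like $t^z$, an algorithm must remember about $\log^zN$ irrelevant points for each point that it needs.

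Theorem 3 gives the resulting bounds for coresets, and Theorem 4 gives them for approximate solutions. Theorem 5 covers arbitrary $\rho$-metric spaces. There, for fixed $k\ge3$ and small fixed $\epsilon$, the exponent of $\log N$ lies between $3+\log_2\rho$ and $4+\log_2\rho$. So no single power of $\log N$ suffices for all constant $\rho$.

These are results about space. Our decoders use exhaustive search.

## 2 Definitions

Let $(X,d)$ be a finite metric space. We allow distinct points at distance zero, so repeated locations can be represented by giving the copies identifiers. The *spread* is the ratio of the largest distance to the smallest nonzero one. The space is *$N$-bounded* if its size and spread are at most $N$. We write $B(y,r)$ for the closed ball and $L=\lceil\log N\rceil$, with logarithms in base 2. We assume that $k\le N$ and that $N$ exceeds a large constant.

For a loss $\psi$ and a set $Q\subseteq X$ with nonnegative weights $v$, let
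$$\mathrm{COST}(Q,v,C)=\sum_{q\in Q}v(q)\,\psi(d(q,C)).$$
We omit unit weights. A *solution* is a nonempty set $C\subseteq X$ of at most $k$ points, and $\mathrm{OPT}$ is the least cost of a solution for the input $P$. A solution is *$\alpha$-approximate* if it costs at most $\alpha\,\mathrm{OPT}$. A *$(k,\epsilon)$-coreset* is a weighted set $(Q,v)$ with $\mathrm{COST}(Q,v,C)\in(1\pm\epsilon)\mathrm{COST}(P,C)$ for all solutions $C$. As in [2], $Q$ need not be a subset of $P$.

**Definition 1.** A nondecreasing loss $\psi$ with $\psi(0)=0$ has *order* $z\ge1$ if $\psi(t)/t^z$ is nonincreasing on $(0,\infty)$ and has a finite positive limit as $t\to0$.

All implicit constants may depend on $z$.

**Definition 2.** A *dynamic stream* is a sequence of insertions and deletions of points of $X$. Multiplicities are always nonnegative and end in $\{0,1\}$, which defines the input $P$. An *$S$-bit algorithm* makes one pass and carries $S$ bits from one update to the next. It may depend arbitrarily on $(X,d)$, and it has free access to a read-only random string. On each stream, its final answer must be correct with probability at least $0.99$.

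A *$\rho$-metric* is a symmetric function $D$, zero on the diagonal and positive off it, with $D(x,y)\le\rho(D(x,w)+D(w,y))$. For a $\rho$-metric, $D$ replaces $\psi(d)$ in the cost and $d$ in the spread.

## 3 Our Techniques

The bound $\log^{z+2}N$ is a product of three factors:

- A coreset needs about $k\epsilon^{-2}L$ samples.
- The optimum is unknown until the end, and it has about $L$ possible magnitudes.
- A partition of a general metric into cells of diameter $r$ keeps a typical ball intact only up to radius $r/L$. A point that is cut off from its center may therefore look $L^z$ times more expensive than it is.

**Upper bound.** Storing a sampled point takes $L$ bits, which is one logarithm too many. We record only the cell of each sample, in a hierarchy where a ball of radius $r/L$ meets few cells. Given the optimal centers, a typical sample then has a very short description. A linear hash recovers any vector with a short description, so the algorithm does not need to know those centers. A telescoping estimator makes up for the imprecise locations.

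**Lower bound.** We hide each relevant point among about $L^z$ decoys. The decoys are the neighbors of a hub in a sparse random graph. An algorithm that saw the final input could discard them, so the size of the output does not give the bound. We show that any algorithm supporting deletions is governed by a summary function from a small family, and that this family *does not depend on the metric*. The graph is then chosen so that no function in the family can favor the relevant points over the decoys.

**Table 1.** Optimal space in bits, up to powers of $\log(kL/\epsilon)$, under the conditions of Theorem 3.

| Estimator | $\psi(t)$ | Order | Space |
|---|---|---|---|
| $k$-median | $t$ | 1 | $k\epsilon^{-2}L^3$ |
| Powers, $1<z<2$ | $t^z$ | $z$ | $k\epsilon^{-2}L^{z+2}$ |
| $k$-means | $t^2$ | 2 | $k\epsilon^{-2}L^4$ |
| Huber | $t^2/2$ for $t<1$, else $t-1/2$ | 2 | $k\epsilon^{-2}L^4$ |
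| Cauchy | $\log(1+t^2)$ | 2 | $k\epsilon^{-2}L^4$ |
| Tukey | $\frac16\big(1-\max(0,1-t^2)^3\big)$ | 2 | $k\epsilon^{-2}L^4$ |

## 4 Related Work

**Offline coresets.** For the loss $t^z$ in an $N$-point metric, coresets of size $k\epsilon^{-\max(2,z)}\log N$ exist, up to lower-order logarithms [6]. There is a lower bound of $\Omega(k\epsilon^{-2}\log N)$ [5]. For $k$-median and $k$-means it is matched up to a constant in [21].

**Insertion-only streams.** After [2], the overhead in words of memory was also removed for Euclidean clustering [7, 22].

**Deletions.** The published coreset algorithms that we know are for Euclidean grids. Frahling and Sohler [8] use space exponential in the dimension. Polynomial dependence on the dimension is known for $k$-median [3] and for $k$-means [12]. Our sampling rates and our telescoping over scales descend from [8, 3]. The latter is also the idea behind multilevel Monte Carlo [9].

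The closest lower bound is due to Khanna, Padaki, Singal and Waingarten [15]. They show that a $c$-approximation of the diameter in a general metric needs $N^{\Omega(1/c)}$ space under deletions. Their proof goes through linear sketches and the minrank of random graphs, which was bounded by a counting argument in [10]. We take from these works the plan of hiding a far point in a random graph and counting sketches.

### 4.1 From Streaming Algorithms to Linear Sketches

Li, Nguyen and Woodruff [16] convert algorithms for very long streams into linear sketches. Hosseini, Lovett and Yaroslavtsev [11] treat modular updates, and Jiang, Liu and Yu [13] treat streams of polynomial length. We cannot afford to lose a factor of $\log N$, and we must count the resulting summaries, so we prove a reduction directly (Lemma 11). It uses a stream of random blocks, as in [11], and dissociated sets, as in [4].

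Like those reductions, ours uses intermediate multiplicities greater than one. Such reductions can fail when this is forbidden [14], and we claim no lower bound for that restricted model.

## 5 Streaming Algorithm

In the following theorems, $c>0$ is a small constant depending only on $z$ or $\rho$. All lower bounds hold for streams of at most $N$ updates.

**Theorem 3 (Main Theorem).** *Let $\psi$ have order $z$, let $\epsilon\in(0,1/2)$, and put $\ell=\log(kL/\epsilon)$.*

*(a) In every $N$-bounded space, a linear sketch of $O(k\epsilon^{-\max(2,z)}L^{z+2}\ell^2)$ bits computes a $(k,\epsilon)$-coreset of a dynamic stream. The output is no larger than the smallest $(k,\epsilon/2)$-coreset of $P$.*

*(b) If $k\ge3$, $\epsilon\le1/150$ and $\ell\le cL$, then in some $N$-bounded space every algorithm for $(k,\epsilon)$-coresets needs $\Omega(k\epsilon^{-2}(L/\ell)^{z+2})$ bits.*

**Theorem 4.** *Let $\psi$ have order $z$, and put $\ell=\log(kL)$.*

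*(a) In every $N$-bounded space, a linear sketch of $O(kL^3+kL^{z+1}\ell^2)$ bits computes an $O(1)$-approximate solution of a dynamic stream.*

*(b) If $k\ge42$, $\ell\le cL$ and $1\le\alpha\le c(L/\ell)^z$, then in some $N$-bounded space every algorithm for $\alpha$-approximate solutions needs $\Omega(k(L/\ell)^{z+1}/\alpha)$ bits.*

**Theorem 5.** *Fix $\rho\ge1$ and let $\epsilon\in(0,1/2)$. In every $N$-bounded $\rho$-metric space, a linear sketch of $O(k^3\epsilon^{-2}L^{4+\log\rho})$ bits computes a $(k,\epsilon)$-coreset of a dynamic stream, consisting of $O(k^2\epsilon^{-2}L)$ points of $P$. With the notation and conditions of Theorem 3(b), some such space requires $\Omega(k\epsilon^{-2}(L/\ell)^{3+\log\rho})$ bits.*

This section proves the upper bounds. Section 5.1 builds the hierarchy, Section 5.2 sketches samples of it, and Section 5.3 extracts a rough clustering. Sections 5.4 and 5.5 finish the proofs. The lower bounds are in Section 6.

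The function $f=\psi^{1/z}$ is nondecreasing and $f(t)/t$ is nonincreasing, so $f$ is subadditive. Hence $f(d)$ is a metric whose spread is at most that of $d$. In this section we may therefore assume that $\psi(t)=t^z$ and that nonzero distances lie in $[1,N]$. We also assume $P\neq\emptyset$, which one counter can check. Fix an optimal solution $C^*$.

We often use the following form of the Chernoff bound. Let $Z$ be a sum of independent nonnegative variables, each either constant or at most $b$. If $\Theta\ge\mathbb EZ$ and $\delta\le1$, then
$$\Pr[|Z-\mathbb EZ|>\delta\Theta]\le2\exp(-\delta^2\Theta/3b).\tag{1}$$

### 5.1 A Random Hierarchy

The *levels* are the integers $j$ with $|j|\le3L$. Put $\beta=24L$. We use the exponential shifts of Miller, Peng and Xu [18]. Draw independent exponential variables $\xi_{j,y}$ of mean 1, and let
$$h_j(p)=\arg\max_{y\in X}\big(\xi_{j,y}-\beta\,d(p,y)/2^{j+2}\big).$$
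The *level-$j$ cell* $X_j(p)$ consists of the points $p'$ with $h_i(p')=h_i(p)$ for all $i\ge j$. These partitions are nested. Fix a representative point in each cell.

A level-$j$ cell is *central* if it meets $B(y,2^j/\beta)$ for some $y\in C^*$.

**Lemma 6.** *With probability at least $0.997$:*

1. *every level-$j$ cell has diameter at most $2^j$;*
2. *there are $O(kL)$ central cells over all levels;*
3. *for all $y\in C^*$, all $j$ and all integers $0\le i\le L$, the ball $B(y,2^i)$ meets at most $O(kL^2)\exp(\beta2^{i-j})$ level-$j$ cells.*

*Proof.* With probability $1-O(L/N^2)$ all shifts are at most $\beta/8$. The score of $h_j(p)$ is at least $\xi_{j,p}\ge0$, so then $d(p,h_j(p))\le2^{j-1}$. This gives item 1.

Fix $y$ and $r$, and put $u=\beta r/2^{j+1}$. If $w=h_j(p)$ for some $p\in B(y,r)$, then the score of $w$ at $y$ is within $u$ of the best score at $y$. Condition on all shifts except that of $w$. Since $\Pr[\xi\ge x-u]\le e^u\Pr[\xi\ge x]$ for every $x$, this event has probability at most $e^u\Pr[h_j(y)=w]$. Summing over $w$ gives $\mathbb E|h_j(B(y,r))|\le e^u$.

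The ball meets at most $\prod_{i\ge j}|h_i(B(y,r))|$ level-$j$ cells. By independence, this product has expectation at most $\exp(\beta r/2^j)$. Items 2 and 3 follow from Markov's inequality and a union bound. ∎

From now on we condition on a hierarchy with these properties.

### 5.2 Sketching the Samples

The *guesses* are the powers of two $\tau\in[2^{-L},2N^{z+1}]$. There are $O(L)$ of them. The least guess $\tau^*\ge\mathrm{OPT}$ satisfies $\tau^*\le2\max(\mathrm{OPT},1/N)$.

Let $\mu\ge1$ be a parameter. For each guess define
$$\theta_j=\frac{\tau}{k2^{jz}},\qquad\pi_j=\min(1,\mu/\theta_j).$$
A *sample* consists of independent bits $I_{p,j}$ of mean $\pi_j$, one for each $p\in X$ and level $j$. Its *histogram* assigns to each level-$j$ cell the number of points $p\in P$ in that cell with $I_{p,j}=1$. The histogram is a linear function of the multiplicity vector.

**Lemma 7.** *For some $s=O(kL^2+k\mu L^z\log(kL))$ there is a set $\mathcal Y$ of at most $2^s$ vectors, determined by the hierarchy, with the following properties. Each vector has entries in $\{0,\dots,N\}$, of which at most $s$ are nonzero. For the guess $\tau^*$, the histogram lies in $\mathcal Y$ with probability at least $1-2\exp(-\Omega(\mu))$.*

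*Proof.* We describe the histogram as follows. First list $C^*$ and the entries of the central cells, using $O(kL^2)$ bits.

Then take each pair $(p,j)$ with $p\in P$, $I_{p,j}=1$ and $X_j(p)$ not central. Let $y\in C^*$ be nearest to $p$, and put $x=\beta d(p,y)/2^j$, so that $x>1$. Write down $j$, the index of $y$ in $C^*$, the integer $i=\lceil\log d(p,y)\rceil$, and the rank of $X_j(p)$ among the level-$j$ cells meeting $B(y,2^i)$. A level has at most $N$ cells, so by Lemma 6 this takes $O(\log(kL)+\min(L,x))$ bits.

We have $\pi_j\le(k\mu/\tau^*)(\beta d(p,y))^zx^{-z}$. As $j$ varies, $x$ runs through a geometric sequence of ratio 2 above 1, and
$$\sum_xx^{-z}\big(\log(kL)+\min(L,x)\big)=O(\log(kL)).$$
Since $\tau^*\ge\mathrm{OPT}$, the pairs take $O(k\mu L^z\log(kL))$ bits in expectation. Each takes $O(L)$ bits, so (1) gives the tail bound.

A description can be decoded from the hierarchy alone. Let $\mathcal Y$ consist of the vectors with entries in $\{0,\dots,N\}$ that have a description shorter than $s$, with any solution in place of $C^*$. ∎

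Choose a prime $q\in(N,2N]$. For a histogram $H$ we store only $\Phi H$, where $\Phi$ is a uniformly random matrix over $\mathbb F_q$ with $\lceil s/\log q\rceil+2$ rows. This takes $O(s)$ bits. We say that $H$ *decodes* if $\Phi H'=\Phi H$ for some $H'\in\mathcal Y$.

A fixed $H'\ne H$ matches with probability at most $2^{-s}q^{-2}$. So, whether or not $H\in\mathcal Y$, a wrong vector is returned with probability at most $N^{-2}$.

### 5.3 Finding Anchors

For each guess we take three independent samples. In this subsection and the next we fix a guess and analyze the true histograms. We require
$$\epsilon^2\mu\ge K\log(L\min(s,N))\tag{2}$$
for a large constant $K$.

The *candidates* are the representatives of the cells with a nonzero entry in the first histogram. For a candidate $y$, let $U_j(y)$ be the union of the level-$j$ cells that meet $B(y,2^j)$. Thus
$$B(y,2^j)\subseteq U_j(y)\subseteq B(y,2^{j+1}).$$
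Estimate $|P\cap U_j(y)|$ by summing the second histogram over these cells and dividing by $\pi_j$. Let $\lambda(y)$ be the least level at which the estimate is at least $\theta_j$. The top level always qualifies. Put $r(y)=2^{\lambda(y)}$ and $U(y)=U_{\lambda(y)}(y)$.

These are estimated Mettu–Plaxton radii [17, 1], and we apply the greedy rule of [17]. Scan the candidates by increasing radius, and add $y$ to an initially empty set $A$ if $d(y,A)>8r(y)$. Distinct $a,a'\in A$ satisfy
$$d(a,a')>8\max(r(a),r(a')),\tag{3}$$
so the sets $U(a)$ are disjoint.

For $p\in X$ with $d(p,A)>0$, let $e(p)$ be the largest $j$ with $d(X_j(p),A)>2^j$. The bottom level satisfies this condition and the top level does not. The condition fails at level $e(p)+1$, so
$$2^{e(p)}<d(p,A)\le4\cdot2^{e(p)}.\tag{4}$$
We give every $p\in X$ an *anchor* $a(p)$ and a level $t(p)$:

- If $p\in U(a)$ for some $a\in A$, then $p$ is *inner*. Set $a(p)=a$ and $t(p)=\lambda(a)$.
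- Otherwise $p$ is *outer*. Set $t(p)=e(p)$, and let $a(p)$ be the point of $A$ nearest to $X_{e(p)}(p)$, with ties broken in a fixed order.

**Lemma 8.** *The functions $t$ and $a$ are constant on $X_{t(p)}(p)$. Also $e(p)\le t(p)$ when $e(p)$ is defined, and*
$$d(p,a(p))\le2d(p,A),\qquad\max\{d(p,a(p)),\,r(a(p))\}\le8\cdot2^{t(p)}.$$

*Proof.* If $X_{e(p)}(p)$ meets $U(a)$, then $2^{e(p)}<2r(a)$. Hence $e(p)\le\lambda(a)$ and the cell lies inside $U(a)$. So this cell is entirely inner or entirely outer, and $e$ is constant on it. The first two claims follow.

For inner $p$ we have $d(p,a(p))\le2r(a(p))$, and $a(p)$ is nearest to $p$ in $A$ by (3). For outer $p$, we have $r(a(p))<d(p,a(p))\le d(p,A)+2^{e(p)}$. Now apply (4). ∎

Let $n_a$ be the number of points of $P$ with anchor $a$. From here on, $I_{p,j}$ denotes the third sample. Define
$$\hat n_a=\sum_{p\in P:\,a(p)=a}I_{p,t(p)}/\pi_{t(p)}.$$
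By Lemma 8, this can be computed from the third histogram.

**Lemma 9.** *With probability at least $1-L^{-2}$, either there are more than $s$ candidates or all of the following hold:*

1. *$\sum_{p\in P}2^{t(p)z}=O(\mathrm{OPT}+\tau)$;*
2. *for every $p$, either $\pi_{t(p)}=1$ or $1/\pi_{t(p)}=O(n_{a(p)}/\mu)$;*
3. *$\hat n_a\in(1\pm\epsilon)n_a$ for every $a\in A$.*

*Proof.* For $y\in C^*$, let $j_y$ be the least level $j$ with $|P\cap B(y,2^j)|\ge2\theta_j$, and put $R_y=2^{j_y}$. The bottom level has $\theta_j\ge N$, and every level with $2^j\ge4N^2$ qualifies. So $j_y-1$ and $j_y+2$ are levels.

Except with probability $k\exp(-2\mu)$, the first sample picks a point of $P\cap B(y,R_y)$ at level $j_y$ for every $y$. Assume this, and assume that there are at most $s$ candidates. By (1) and (2), except with probability $L^{-3}$, every estimate of a number $|P\cap U_j(w)|$ has error at most $\frac12\max(|P\cap U_j(w)|,\theta_j)$. Assume this too.

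*Item 1.* Each $y\in C^*$ has a candidate $w$ within distance $2R_y$. Then $U_{j_y+2}(w)\supseteq B(y,R_y)$, so $r(w)\le4R_y$. The greedy rule gives $a_y\in A$ with $r(a_y)\le4R_y$ and $d(y,a_y)\le34R_y$.

Let $y$ be the center of $C^*$ nearest to $p$. We claim that $2^{t(p)}\le d(p,y)+34R_y$. For outer $p$ this follows from (4), and for $p\in U(a_y)$ it is immediate. For $p\in U(a)$ with $a\ne a_y$, it follows from
$$8r(a)<d(a,a_y)\le2r(a)+d(p,y)+34R_y.$$
The points with $d(p,y)>R_y/2$ therefore contribute $O(\mathrm{OPT})$. Each $y$ has fewer than $2\theta_{j_y-1}$ other points, and they contribute $O(\tau/k)$.

*Item 2.* The accuracy of the estimates gives $n_a\ge|P\cap U(a)|\ge\theta_{\lambda(a)}/2$. Lemma 8 gives $\theta_{t(p)}\le8^z\theta_{\lambda(a(p))}$.

*Item 3.* The third sample is independent of the anchors, so $\hat n_a$ is unbiased. By item 2 and (1), it fails with probability at most $2\exp(-\Omega(\epsilon^2\mu))$. Take a union bound using (2). ∎

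### 5.4 Constructing the Coreset

#### 5.4.1 Overview of the algorithm

Fix a solution $C$ and write $\phi(y)=d(y,C)^z$. We charge each point the cost of its anchor, and then correct the charge one level at a time. Finer levels have fewer samples, but their corrections are smaller.

Let $d(p,A)>0$. For $j\le e(p)$ let $p_j$ be the representative of $X_j(p)$, and put $p_{e(p)+1}=a(p)$. A level $j$ is *active* for $p$ if
$$j\le e(p)\quad\text{and}\quad2^j>\epsilon\big(d(X_j(p),C)+2^{e(p)}\big).$$
If $d(p,A)=0$, no level is active. With $\Delta_j(p)=\phi(p_j)-\phi(p_{j+1})$, define
$$\mathrm{EST}(C)=\sum_{a\in A}\hat n_a\phi(a)+\sum_{p\in P}\ \sum_{j\text{ active}}\frac{I_{p,j}}{\pi_j}\Delta_j(p).$$
The cell $X_j(p)$ determines whether $j$ is active and, if so, the value of $\Delta_j(p)$. So $\mathrm{EST}(C)$ can be computed from the histograms.

**Algorithm 1.**

1. Draw the hierarchy. For each guess, draw three samples and their matrices $\Phi$. Set all stored vectors to zero.
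2. When $p$ is inserted or deleted, consider every sample and level $j$ with $I_{p,j}=1$. Add or subtract the column of $\Phi$ indexed by $X_j(p)$.
3. At the end, take the least guess $\tau$ for which all three histograms decode.
4. Compute $A$, the weights $\hat n$ and the function $\mathrm{EST}$ for that guess.

**Memory considerations.** The algorithm stores $O(Ls)$ bits. The free random string is not essential. The final state depends only on that string and on $P$, which has at most $2^N$ values. Our proofs give success probability at least $0.995$. By Newman's argument [19], a fixed list of $O(N)$ strings then gives probability $0.99$, and an index into the list takes $O(L)$ bits.

#### 5.4.2 Proof of correctness

Put $\bar z=\max(2,z)$ and $W=\mathrm{COST}(P,C)+\tau$. When item 1 of Lemma 9 holds, Lemma 8 gives
$$\sum_{p\in P}d(p,a(p))^z=O(\mathrm{OPT}+\tau),\qquad\sum_{a\in A}n_a\phi(a)=O(W).\tag{5}$$

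**Lemma 10.** *Let $\mu=K'\epsilon^{-\bar z}\log(2/\epsilon)L$ for a large constant $K'$. With probability at least $1-2L^{-2}$, either there are more than $s$ candidates or $|\mathrm{EST}(C)-\mathrm{COST}(P,C)|=O(\epsilon W)$ for every solution $C$.*

*Proof.* Condition (2) holds. Items 1 and 2 of Lemma 9 depend only on the first two samples, and we condition on samples for which they hold. By item 3 and (5), replacing $\hat n_a$ with $n_a$ changes the estimate by $O(\epsilon W)$. Put $w(p)=d(p,C)+d(p,A)$, so that $\sum_{p\in P}w(p)^z=O(W)$.

*Bias.* A point with $d(p,A)=0$ is charged exactly. For any other point, the active levels form an interval $[o,e(p)]$, where $o=e(p)+1$ if the interval is empty. The corrections telescope:
$$\phi(a(p))+\sum_{j\text{ active}}\Delta_j(p)=\phi(p_o).$$
By Lemma 8 and (4), $d(p,p_j)\le4\cdot2^j$ for all $j\le e(p)+1$. If $o$ is the bottom level, then $d(p,p_o)=0$. Otherwise $o-1$ is inactive, so $2^{o-1}\le\epsilon w(p)$ and $d(p,p_o)\le8\epsilon w(p)$. Hence $|\phi(p_o)-\phi(p)|=O(\epsilon w(p)^z)$, and the total bias is $O(\epsilon W)$.

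*Deviation.* A point has at most $\log(2/\epsilon)$ active levels. At an active level, $w(p)\le d(X_j(p),C)+5\cdot2^{e(p)}$, so
$$1\le w(p)/2^j\le5/\epsilon,\qquad|\Delta_j(p)|=O(2^jw(p)^{z-1}).$$
Terms with $\pi_j=1$ are constant. For the others, $1/\pi_j=\tau/(k\mu2^{jz})$, which gives
$$\frac{|\Delta_j(p)|}{\pi_j}=O\Big(\frac{\tau\epsilon^{1-z}}{k\mu}\Big),\qquad\frac{\Delta_j(p)^2}{\pi_j}=O\Big(\frac{\tau\epsilon^{2-\bar z}}{k\mu}\Big)w(p)^z.$$
The terms are independent. Since $\tau\le W$, each has size $O(\epsilon W/(K'kL))$, and their total variance is $O(\epsilon^2W^2/(K'kL))$. By Bernstein's inequality, the deviation exceeds $\epsilon W$ with probability at most $N^{-k-2}$. There are at most $N^k$ solutions. ∎

*Proof of Theorem 3(a).* Run Algorithm 1 with the $\mu$ of Lemma 10 and with $\epsilon$ divided by a large constant. The space $O(Ls)$ is as claimed. With probability at least $0.995$, all of the following hold: Lemma 6 applies, no histogram decodes wrongly, the three histograms for $\tau^*$ decode, and Lemma 10 applies to every guess.

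The chosen guess then has at most $s$ candidates, and $\tau\le2\max(\mathrm{OPT},1/N)$. Every nonzero cost is at least $\max(1,\mathrm{OPT})\geq\tau/2$, and a zero cost forces $\tau\le2/N$. So after rounding estimates below $1/2$ to zero, we have $\mathrm{EST}(C)\in(1\pm\epsilon/8)\mathrm{COST}(P,C)$ for all $C$.

Output a weighted set of least size that satisfies, for all $C$,
$$\frac{1-\epsilon}{1-\epsilon/8}\,\mathrm{EST}(C)\le\mathrm{COST}(Q,v,C)\le\frac{1+\epsilon}{1+\epsilon/8}\,\mathrm{EST}(C).$$
Every such set is a $(k,\epsilon)$-coreset, and every $(k,\epsilon/2)$-coreset satisfies these inequalities. ∎

*Proof of Theorem 4(a).* Take $\epsilon=1/2$ and $\mu=K'\log(kL)$, which satisfies (2). Output an optimal solution $C$ for the weighted set $(A,\hat n)$. Argue as above, with Lemma 9 in place of Lemma 10. Item 3 and (5) give
$$\sum_an_ad(a,C)^z\le3\sum_an_ad(a,C^*)^z=O(\mathrm{OPT}+\tau).$$
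By (5) again, $\mathrm{COST}(P,C)=O(\mathrm{OPT}+\tau)$. This is $O(\mathrm{OPT})$ when $\mathrm{OPT}>0$. When $\mathrm{OPT}=0$, the cost is less than 1 and hence zero. ∎

### 5.5 General $\rho$-Metrics

In a $\rho$-metric, a tiny displacement can change a cost by a constant factor. We therefore recover the sampled points exactly.

*Proof of the upper bound in Theorem 5.* Put $z=\log(2\rho)$. Paluszyński and Stempak [20] prove that there is a metric $d$ that agrees with $D^{1/z}$ up to constant factors. After scaling, and after multiplying $N$ by a constant, we may run Algorithm 1 on $d$. Take $\mu=K'\epsilon^{-2}kL$.

Label the points by distinct elements of $\mathbb F_q$. Let $h=\min(N,\lceil K''k\mu\rceil)$ for a large constant $K''$. Extend the third histogram by recording, in each cell, the first $h$ power sums of the sampled labels. This is still linear. By Newton's identities, it determines the sampled points of any cell whose count is at most $h$.

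In Lemma 7, we now spend $O(hL)$ bits on each central cell and name each remaining pair $(p,j)$ in $O(L)$ bits. This gives $s=O(k^2\mu L^{z+1})$ for vectors over $\mathbb F_q$, and $O(Ls)$ is the claimed space.

Let $Q=\{p\in P:I_{p,t(p)}=1\}$, with weights $1/\pi_{t(p)}$. Output $Q$ for the least guess at which the histograms decode and $|Q|\le h$. By item 1 of Lemma 9 and (1), the guess $\tau^*$ qualifies with high probability.

The weighted $D$-cost of $Q$ is unbiased. For each nonconstant term, Lemma 8, item 2 of Lemma 9 and (5) give
$$\frac{D(p,C)}{\pi_{t(p)}}=\frac{O(2^{t(p)z}+\phi(a(p)))}{\pi_{t(p)}}=O(W/\mu).$$
By (1) and a union bound, the error is $O(\epsilon W)$ for all solutions and all guesses that decode. As before, $W=O(\mathrm{COST}(P,C))$ for nonzero costs at the chosen guess. Zero costs are preserved because $Q\subseteq P$. Rescale $\epsilon$. ∎

## 6 Lower Bound

Section 6.1 replaces an algorithm by a function from a small family. Section 6.2 builds a space that defeats the whole family, and Section 6.3 compares the two. The notation of Section 5 is no longer in force. We write $H$ for entropy and $I$ for mutual information.

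### 6.1 A Small Family of Summaries

Let $V$ be a set of $\nu<N$ points, where $\nu$ is large, and let $m\le\nu$. Let $\mathcal B$ be the set of nonnegative integer vectors on $V$ with sum at most $m$.

**Lemma 11.** *There is a family $\mathcal S$ of at most $2^{18m\nu L^2}$ functions on $\mathcal B$, depending only on $V$ and $m$, with the following property. Suppose an $S$-bit algorithm solves some problem about the final input, on all dynamic streams of at most $2\nu^9$ updates to $V$. Let $\mathcal D$ be a distribution on subsets of $V$. Then there are a function $\sigma\in\mathcal S$ with at most $2^{4S+3}$ values, and a collection of "good" sets of $\mathcal D$-probability at least $0.88$, such that:*

*If $P,P'$ are good and $1_P-1_{P'}=x-x'$ for some $x,x'\in\mathcal B$ with $\sigma(x)=\sigma(x')$, then some answer is correct for both $P$ and $P'$.*

*Proof.* Put $T=\nu^6$, $B=\nu^2$ and $\eta=1/(10\nu^2)$.

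*Step 1: a random stream.* Draw $P\sim\mathcal D$ and independent uniform vectors $x_1,\dots,x_T\in\{1,\dots,B\}^V$, and let $Y=\sum_ix_i$. Insert $x_1,\dots,x_T$ in turn, and then delete $Y-1_P$. Each block is presented in a fixed order. This is a dynamic stream of length at most $2\nu^9$ with final input $P$. Fix the random string so that the error probability on this distribution is at most $0.01$.

Let $\Pi$ be the sequence of states after the $T$ insertion blocks. Given $\Pi$, the $x_i$ are independent and uniform on sets $A_i$. Hence
$$\sum_i\mathbb E\log\frac{B^\nu}{|A_i|}=H(\Pi)\le TS,\qquad\sum_iI(x_i;Y\mid\Pi)\le H(Y)\le\nu\log(TB).$$
Apply Markov's inequality three times to a random pair $(i,\Pi)$. We obtain an index $i$ and a value of $\Pi$ such that, conditioned on this value,

- the error probability is at most $0.04$;
- $|A_i|\ge2^{-4S}B^\nu$;
- $I(x_i;Y)\le4\nu\log(TB)/T\le\eta^2/16$.

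We keep this conditioning. The answer is now a function of $Y-1_P$, and $P$ is independent of $Y$. Call $P$ *good* if the answer is correct with probability at least $2/3$ over $Y$. Good sets have probability at least $0.88$.

For $v\in\mathbb Z^V$, let $\|v\|$ be the total variation distance between $Y$ and $Y+v$. This function is symmetric and subadditive. If $P,P'$ are good and $\|1_P-1_{P'}\|<1/3$, then they have a common correct answer.

*Step 2: a packing bound.* Let $Z=Y-x_i$, which is independent of $x_i$. By Pinsker's inequality, the total variation distance between $a+Z$ and $Y$ is at most $\eta/4$ on average over $a\in A_i$. So it is at most $\eta/2$ on a set $A\subseteq A_i$ with $|A|\ge|A_i|/2$. For $a,a'\in A$, both $Y-a$ and $Y-a'$ are within $\eta/2$ of $Z$, so $\|a-a'\|\le\eta$.

Suppose some vectors of $\mathcal B$ have all pairwise differences of norm greater than $\eta$. The translates of $A$ by these vectors are then disjoint. They lie in a box with $(B+m)^\nu\le3B^\nu$ points. So there are at most $2^{4S+3}$ such vectors.

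*Step 3: a short description.* Let $\mathcal K=\{x-x':x,x'\in\mathcal B,\ \|x-x'\|\le\eta\}$. Choose a maximal $G\subseteq\mathcal K$ whose subset sums are all distinct.

Put $t=\lceil5\nu\log\nu\rceil\le\nu^2$. The subset sums of $t$ elements of $\mathcal K$ take at most $(2mt+1)^\nu\le\nu^{4\nu}<2^t$ values. Hence $|G|<t$.

Let $\Sigma(G)$ be the set of combinations of elements of $G$ with coefficients in $\{-1,0,1\}$. Maximality gives $\mathcal K\subseteq\Sigma(G)$. Subadditivity gives $\|v\|\le t\eta\le1/10$ on $\Sigma(G)$.

We define $\sigma_G$ from $G$ alone. Scan $\mathcal B$ in a fixed order, and keep $x$ if $x-x'\notin\Sigma(G)$ for every $x'$ kept earlier. Let $\sigma_G(x)$ be the first kept $x'$ with $x-x'\in\Sigma(G)$. By Step 2, at most $2^{4S+3}$ vectors are kept. If $\sigma_G(x)=\sigma_G(x')$, then $\|x-x'\|\le1/5$, as required.

Finally, let $\mathcal S$ contain $\sigma_G$ for every set $G$ of fewer than $t$ differences of vectors of $\mathcal B$. Since $|\mathcal B|\le2^{mL}$ and $t\le6\nu L$, we have $|\mathcal S|\le(|\mathcal B|^2+1)^t\le2^{18m\nu L^2}$. ∎

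### 6.2 The Hard Metric Space

Let $R=\lfloor c_1L/\ell\rfloor$ for a small constant $c_1=c_1(z)$. We take $c$ small enough that $R\ge10$ and that $g\ge1$ below. The two problems use different parameters.

- *Coresets.* Let $h$ be the largest power of two with $h\le(150\epsilon)^{-2}$. Set $F=(k-2)hR$ and $g=\lfloor R^z\rfloor$.
- *Approximate solutions.* Set $F=k-2$ and $g=\lfloor R^z/(90\cdot2^z\alpha)\rfloor$.

There are $R$ levels. Each has $F$ *far* positions and $gF$ *near* positions, so the total number of positions is $m=R(g+1)F$. We will prove that $\Omega(m)$ bits are needed.

Take disjoint sets $V_1,\dots,V_R$, each of $n=\lfloor N^{1/10}\rfloor$ points. Let $V$ be their union and $\nu=Rn$. A *list* assigns to each position of level $j$ two entries from $V_j$, labelled $+1$ and $-1$. Draw $M=1000m\nu L^2$ lists, with all entries independent and uniform.

For each drawn list and each level, add a *hub*. Join it by edges of length 1 to all near entries of that list at that level. Call the resulting graph the *hub graph*. A drawn list is *regular* if its entries are distinct and if, at each level, its far entries and its hub are at pairwise distance at least $R$ in the hub graph.

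A vector $b\in\{\pm1\}^m$ selects one entry at each position of a list $\omega$. Let $x(\omega,b)\in\mathcal B$ count the selected entries. Write $b_j^{\rm far}$ for the far signs of level $j$, and $b_{>j}$ for all signs of higher levels. For uniform $b$ and a function $\sigma$ on $\mathcal B$, define
$$\Psi_\sigma(\omega)=\frac1{RF}\sum_{j=1}^RI\big(b_j^{\rm far};\,\sigma(x(\omega,b))\mid b_{>j}\big)\in[0,1].$$

**Lemma 12.** *The lists can be chosen so that at least $99\%$ of them are regular and, for every $\sigma\in\mathcal S$, the average of $\Psi_\sigma$ over the lists is at most $\frac1m\log|\mathrm{range}(\sigma)|+0.1$.*

*Proof.* We have $m=2^{O(\ell)}$ and $M/n=2^{O(\ell)}$. By a Chernoff bound, all degrees in the hub graph are $2^{O(\ell)}$ with probability $1-o(1)$. For small $c_1$, every ball of radius $R$ then has at most $2^{O(\ell R)}\le\sqrt n$ vertices. Also $m\le n^{1/10}$. The far entries are independent of the hub graph. So a list is irregular with probability $O(m^2/\sqrt n)+o(1)=o(1)$, and the first claim holds with probability $1-o(1)$.

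Fix $\sigma$. Split the positions of each level into $g+1$ groups of size $F$, one of which is the far group. Let $b_{j,u}$ be the signs of group $u$ at level $j$. For any list, independence of the signs and the chain rule give
$$\sum_j\sum_uI\big(b_{j,u};\,\sigma(x(\omega,b))\mid b_{>j}\big)\le\log|\mathrm{range}(\sigma)|.$$
In a random list the groups of a level are exchangeable, because $\sigma$ sees only the vector $x(\omega,b)$. Therefore $\mathbb E\Psi_\sigma(\omega)\le\frac1m\log|\mathrm{range}(\sigma)|$.

By Hoeffding's inequality, the average over $M$ lists exceeds this by $0.1$ with probability at most $\exp(-M/50)=\exp(-20m\nu L^2)$. The family $\mathcal S$ does not depend on the lists, so a union bound applies. ∎

Fix such lists. For the coreset problem we also add *probes*. Split the far positions of each level into $k-2$ parts, each made of $R$ blocks of length $h$. A *pattern* on a part is a sign vector that is, on each block, plus or minus a row of the $h\times h$ Hadamard matrix. Add one probe for each drawn list, level, part and pattern. Join it by edges of length $R/2$ to the far entries that the pattern selects.

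Put $\Lambda=2R^2$, and add one more point $o$ at level 0. Define the distances as follows.

- Within level $j$, take the shortest-path distance, truncate it at $R$, and multiply by $\Lambda^j$.
- Between levels $i<j$, the distance is $R\Lambda^j$.

This is a metric. A path through a probe has length at least $R$, so probes do not change the other distances. The space has $n2^{O(\ell R)}$ points and spread $2^{O(\ell R)}$. For small $c_1$, its size, the $z$-th power of its spread, and $2\nu^9$ are all at most $N$.

Since $\psi$ has order $z$, we can shrink all distances by a common factor and then change the units of length and cost so that
$$0.9\,t^z\le\psi(t)\le t^z$$
for all $t$ up to the diameter.

For a regular list $\omega$, let $P(\omega,b,j)$ be the set of entries selected by $b$ at levels $1,\dots,j$.

**Lemma 13.** *If $\omega$ is regular and one answer is correct for both $P(\omega,b,j)$ and $P(\omega,b',j)$, then $b_j^{\rm far}$ and $b_j'^{\,\rm far}$ differ in at most $F/10$ positions.*

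*Proof.* Let $\delta$ be the number of such positions, and put $u=(R\Lambda^j)^z$. Consider a solution that contains $o$ and the level-$j$ hub of $\omega$. The selected near entries of level $j$ cost at most $gFu/R^z$. The lower levels cost at most $mu/\Lambda^z\le gFu/R^z$. So the total *background* cost of these points is at most $2gFu/R^z$.

*Coresets.* Choose a pattern on each part, and let $\chi\in\{\pm1\}^F$ be their concatenation. Let $C_\chi$ consist of $o$, the hub and the $k-2$ corresponding probes of $\omega$. The background cost does not depend on $b$.

By regularity, a selected far entry of level $j$ is at distance $R\Lambda^j/2$ from $C_\chi$ if its sign agrees with $\chi$, and at distance $R\Lambda^j$ otherwise. Put $\gamma=\psi(R\Lambda^j)-\psi(R\Lambda^j/2)\ge0.4u$. Then
$$\mathrm{COST}(P(\omega,b,j),C_\chi)=\text{const}-\tfrac\gamma2\langle b_j^{\rm far},\chi\rangle\le3Fu.$$
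Let $y=(b_j^{\rm far}-b_j'^{\,\rm far})/2\in\{-1,0,1\}^F$. A common coreset forces $\gamma\langle y,\chi\rangle\le6\epsilon Fu$, so $\langle y,\chi\rangle\le15\epsilon F$.

Let $y'$ be the restriction of $y$ to a block. By Parseval's identity, some signed Hadamard row has inner product at least $\|y'\|_2\ge\|y'\|_2^2/\sqrt h$ with $y'$. So some $\chi$ has $\langle y,\chi\rangle\ge\delta/\sqrt h$. Hence $\delta\le15\epsilon\sqrt h\,F\le F/10$.

*Approximate solutions.* Centers at $o$, the hub and the $F$ selected far entries of level $j$ give $\mathrm{OPT}\le2gFu/R^z$ for each input. Let $C$ be the common answer. A far entry of level $j$ is *served* if its distance to $C$ is less than $R\Lambda^j/2$.

An unserved selected entry costs at least $0.9\cdot2^{-z}u$. By the choice of $g$, each input has at most $F/40$ of them. The two inputs together select $F+\delta$ far entries of level $j$. By regularity, each center serves at most one. So $F+\delta-F/20\le k=F+2$. Since $F\ge40$, we get $\delta\le F/10$. ∎

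### 6.3 Proof of the Lower Bounds

Take an $S$-bit algorithm for this space. Let $\mathcal D$ be the distribution of $P(\omega,b,j)$, where $\omega$ is a uniform regular list and $b$ and $j$ are uniform. Lemma 11 provides a function $\sigma\in\mathcal S$ and a collection of good sets.

Fix a regular $\omega$ and a level $j$. Let $p_{\omega,j}$ be the probability over $b$ that $P(\omega,b,j)$ is not good. Suppose that $b$ and $b'$ both give good sets, agree above level $j$, and satisfy $\sigma(x(\omega,b))=\sigma(x(\omega,b'))$. The higher levels cancel, so
$$1_{P(\omega,b,j)}-1_{P(\omega,b',j)}=x(\omega,b)-x(\omega,b').$$
By Lemmas 11 and 13, their far signs at level $j$ differ in at most $F/10$ positions.

So given the value of $\sigma$, the signs $b_{>j}$ and the event that the set is good, $b_j^{\rm far}$ lies in a Hamming ball of radius $F/10$. Such a ball has at most $2^{0.47F}$ elements. Therefore
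$$H\big(b_j^{\rm far}\mid\sigma(x(\omega,b)),\,b_{>j}\big)\le1+0.47F+p_{\omega,j}F.$$
We have $F\ge10$, and the average of $p_{\omega,j}$ is at most $0.12$. Thus $\Psi_\sigma$ averages at least $0.31$ over the regular lists, and at least $0.3$ over all lists. Lemma 12 now gives
$$0.3\le\frac{4S+3}{m}+0.1,\qquad\text{so}\qquad S\ge\frac m{20}-1.$$

For coresets, $m=\Omega(k\epsilon^{-2}R^{z+2})$, which proves Theorem 3(b). For approximate solutions, $m=\Omega(kR^{z+1}/\alpha)$, which proves Theorem 4(b).

Finally, take $z=\log(2\rho)$ and $\psi(t)=t^z$. By convexity, $d^z$ is a $2^{z-1}$-metric, and $2^{z-1}=\rho$. It is $N$-bounded by construction. This proves the lower bound in Theorem 5. ∎
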